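\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
\newtheorem{example}[definition]{Example:}
}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
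\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the controllability of unrestricted linear control systems on
solvable Lie groups with abelian nilradical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for the controllability of a linear
control system with unrestricted controls on any connected solvable Lie group
with abelian nilradical. The dimension, the number of inputs and the drift are
arbitrary. When the nilradical has codimension one, the conditions involve only
the LARC and the joint spectral decomposition of two commuting matrices.
\end{abstract}

\section{Introduction}

A linear control system on a Lie group has a drift whose flow consists of
automorphisms, and control vector fields that are invariant. The notion is due to
Markus \cite{Markus} and to Ayala and Tirao \cite{AyTi}. By a theorem of Jouan
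\cite{Jouan2}, these systems and their projections to homogeneous spaces model
all transitive control-affine systems whose vector fields are complete and
generate a finite-dimensional Lie algebra.

On solvable groups, Da Silva \cite{DS} proved controllability when the reachable
set from the identity is open and the derivation associated with the drift has
purely imaginary spectrum. The base point in the openness assumption was recently
made arbitrary in \cite{DS26}. With unrestricted controls the spectral assumption
is not necessary, and the usual test for openness, the ad-rank condition, is only
sufficient. Exact criteria were found by Dath and Jouan \cite{DaJo} for the
two-dimensional affine group and the three-dimensional Heisenberg group. The work
closest to ours is that of Ayala and Da Silva \cite{AyDS}, who treated the
nonnilpotent solvable groups of dimension three by going through their
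classification. Later papers study control sets with bounded controls on the same
groups \cite{DGO}, a particular four-dimensional group \cite{DKA}, and the
existence of control sets on solvable groups \cite{DS25}.

Every group in \cite{AyDS} has nilradical $\R^2$ at the Lie algebra level. Here
we characterize controllability, for unrestricted controls, on all connected
solvable Lie groups with abelian nilradical (Theorem \ref{main}). We assume
neither simple connectedness, nor genericity, nor openness of the reachable set.
Besides the Lie algebra rank condition, the criterion has three algebraic
conditions on the joint action of the derivation and the adjoint representation,
and one divergence condition on a family of polynomials. All four are decidable
when the matrices that enter them have algebraic entries. If the nilradical has
codimension one they take a simple spectral form (Theorem \ref{codimone}), which
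extends the results of \cite{AyDS} to every dimension. In higher codimension two
new effects appear. Controllability can depend on whether certain weights are the
vertices of a convex polytope, and it can change when the ratio of two negative
eigenvalues crosses a threshold.

The proof starts from the coordinates of \cite{AyDS}, extended to several
variables, and the familiar device of treating a directly controlled coordinate as
a new control. This gives a linear system on a vector space with a nonconvex and
generally unbounded control range. For constrained linear systems on vector
spaces, obstructions given by eigenvectors go back to Brammer \cite{Brammer}, and
the test by a divergent integral of a support function to Schmitendorf and Barmish
\cite{SchBa}. Our contribution is to transfer this test to the group and to
evaluate it. The main step decides when a finite-dimensional translation-invariant
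space of functions containing the constants has a nontrivial nonnegative element
with a zero. It is in the spirit of the Choquet--Deny description of positive
harmonic functions as mixtures of exponentials \cite{ChDe}, although we do not use
that theorem. For the different class of right-invariant systems, eigenvalue
conditions of a similar kind in codimension one were obtained by Sachkov
\cite{Sachkov}.

Section 2 fixes notation and recalls the facts we need about linear control
systems. Section 3 attaches a vector space and a family of commuting matrices to
the system, and proves the integral test. Section 4 states the main theorem and
proves it by treating separately the eigenvalues with nonzero real part and the
zero eigenvalue. It ends with the codimension-one case and two examples.

\section{Preliminaries}

\subsection{Notations}

Throughout, $G$ is a connected Lie group with identity $e$, and its Lie algebra
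$\fg$ consists of the left-invariant vector fields. We write
$G=\widetilde G/\Gamma$, with $\widetilde G$ simply connected and $\Gamma$
discrete and central. For a finite-dimensional real vector space $V$, the dual is
$V^*$, the complexification is $V_\CC$, and $T^*$ is the transpose of a linear map
$T$. The derivative in the direction of a vector $y$ is $\partial_y$.

\subsection{Linear control systems}

A vector field $\cX$ on $G$ is \emph{linear} if its flow $\varphi_s$ consists of
automorphisms. Then $(d\varphi_s)_e=\ee^{s\cD}$ for a derivation $\cD$ of $\fg$.
The flow lifts to $\widetilde G$, where we use the same symbol. The lifted flow
preserves the discrete group $\Gamma$, so it fixes $\Gamma$ pointwise. A
\emph{linear control system} is a system
\[
\dot g=\cX(g)+\sum_{j=1}^m u_jY^j(g),\qquad Y^1,\dots,Y^m\in\fg .
\]
The controls are piecewise constant and \emph{unrestricted}, that is, they take
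arbitrary values in $\R^m$. (Our proofs apply unchanged to locally bounded
measurable controls.) As in \cite{AyDS}, we denote by $\Delta$ the subalgebra
generated by the $Y^j$, by $G_\Delta$ its connected subgroup, and by
$\Sigma(\cX,\Delta)$ the system.

Let $\cA$ be the set of points reachable from $e$, and $\cA^*$ the set of points
from which $e$ is reachable. The system is \emph{controllable} if every point is
reachable from every other, that is, if $\cA=\cA^*=G$. It satisfies the \emph{Lie
algebra rank condition} (LARC) if the only $\cD$-invariant subalgebra containing
$\Delta$ is $\fg$.

\begin{lemma}\label{standard}
\begin{itemize}
\item[1.] The system is controllable if and only if it satisfies the LARC and
both $\cA$ and $\cA^*$ are dense.
\item[2.] The set $\cl\cA$ is invariant under $\varphi_s$ for $s\ge0$, and under
right multiplication by $G_\Delta$.
\end{itemize}
\end{lemma}

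\begin{proof}
1. It is known that the LARC is necessary for controllability, and that it
implies that the forward and backward reachable sets of every point have nonempty
interior \cite{SuJu,Jouan1}. If $\cA$ is dense, it therefore meets the backward
reachable set of each point, and so $\cA=G$. The same argument applies to $\cA^*$.

2. The set $\cl\cA$ is invariant under the forward flow of each constant control.
The flow of $\cX+nrY^j$ at time $1/n$ converges to $g\mapsto g\exp(rY^j)$, and the
elements $\exp(rY^j)$, $r\in\R$, generate $G_\Delta$.
\end{proof}

\subsection{Removing nonreal eigenvalues}

The following elementary lemma allows us to discard oscillating terms without
leaving an invariant convex cone, even when the cone is not closed.

\begin{lemma}\label{filter}
Let $T_1,\dots,T_r$ be commuting operators on a finite-dimensional real space $Z$.
Let $Z_\R$ be the sum of their joint generalized eigenspaces on which all
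eigenvalues are real. Then there is a finite sum
\[
\Phi=I+\sum_j c_j\exp(t_{j1}T_1+\dots+t_{jr}T_r),\qquad c_j>0,\quad t_{jl}\ge0,
\]
such that $\Phi Z\subset Z_\R$.
\end{lemma}

\begin{proof}
If $\alpha\pm i\omega$, $\omega>0$, are eigenvalues of $T_l$, then
$I+\ee^{-\pi\alpha/\omega}\exp(\frac{\pi}{\omega}T_l)$ is nilpotent on their
generalized eigenspaces. Take for $\Phi$ the product of all these operators, each
raised to the power $\dim Z$.
\end{proof}

\section{Solvable Lie groups with abelian nilradical}

Every derivation of a solvable Lie algebra takes values in the nilradical
\cite[Chapter III]{Jacobson}. Hence, if $\fg$ is solvable with abelian nilradical
$\fn$, every linear control system on $G$ satisfies
\begin{equation}\label{H}
[\fg,\fg]+\cD\fg\subset\fn,\qquad\text{where $\fn$ is an abelian subalgebra of
$\fg$.}\tag{H}
\end{equation}
This is the only property of $\fn$ that we use. In this section we fix a system
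$\Sigma(\cX,\Delta)$ that satisfies \eqref{H} and the LARC.

\subsection{The reduced space}

The subalgebra $\Delta+\fn$ is $\cD$-invariant, so it equals $\fg$. It follows
that $\Delta\cap\fn$ is an ideal. By \eqref{H} we have $\cD[X,Y]=[X,\cD Y]$ for
$X\in\fg$ and $Y\in\fn$. Therefore
\[
\fw=\sum_{j\ge0}\cD^j(\Delta\cap\fn)
\]
is a $\cD$-invariant ideal contained in $\fn$. Put $V'=\fn/\fw$, and let
$E\simeq\fg/\fn$ be the image of $\Delta$ in $\fg/\fw$. Then $\fg/\fw$ is a
semi-direct product $E\times_\theta V'$ of abelian algebras, with
$\theta(x)v=[x,v]$. The induced derivation has the form
$(x,v)\mapsto(0,\xi(x)+Av)$, with $\xi:E\to V'$ and $A:V'\to V'$ linear. The maps
$A$ and $\theta(x)$, $x\in E$, all commute, and the derivation rule applied to
$[x,y]=0$ gives
\begin{equation}\label{sym}
\theta(x)\xi(y)=\theta(y)\xi(x),\qquad x,y\in E.
\end{equation}

Define $\rho_x=\ee^{\theta(x)}$ and $\beta(x)=\int_0^1\rho_{rx}\xi(x)\,dr$, so that
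\begin{equation}\label{affine}
\exp\begin{pmatrix}\theta(x)&\xi(x)\\0&0\end{pmatrix}
=\begin{pmatrix}\rho_x&\beta(x)\\0&1\end{pmatrix}.
\end{equation}
By \eqref{sym} the matrices being exponentiated commute with each other. Hence
\begin{equation}\label{cocycle}
\beta(x+y)=\beta(y)+\rho_y\beta(x).
\end{equation}
The simply connected group of $\fg/\fw$ is $E\times_\rho V'$, with product
$(x,v)(y,w)=(x+y,v+\rho_xw)$. Let $q:\widetilde G\to E\times_\rho V'$ be the
quotient homomorphism. Its kernel is connected, so it equals $\exp\fw$. By
\eqref{cocycle}, the maps
\[
(x,v)\mapsto\Bigl(x,\ \ee^{sA}v+\int_0^s\ee^{rA}\beta(x)\,dr\Bigr)
\]
are automorphisms, and their differentials at the identity are the maps induced by
$\ee^{s\cD}$. They therefore form the flow induced by $\varphi_s$. So $q$ takes
the lifted system to
\begin{equation}\label{reduced}
\dot x=\sum_j u_j\bar Y^j,\qquad \dot v=Av+\beta(x),
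\end{equation}
where $\bar Y^j\in E$ is the image of $Y^j$.

For $\gamma\in\Gamma$ write $q(\gamma)=(x_\gamma,v_\gamma)$. This element is
central and is fixed by the flow, which gives
\begin{equation}\label{gamma}
\rho_xv_\gamma=v_\gamma\quad(x\in E),\qquad\beta(x_\gamma)=-Av_\gamma .
\end{equation}
In particular $(x,v)q(\gamma)=(x+x_\gamma,v+v_\gamma)$, and
$\gamma\mapsto v_\gamma$ is a homomorphism onto an additive subgroup $\Gamma'$ of
$V'$. The subspace $U=\spn\{A^jv_\gamma:\ j\ge0,\ \gamma\in\Gamma\}$ is invariant
under $A$ and is annihilated by every $\theta(x)$.

\begin{definition}
The reduced space of $\Sigma(\cX,\Delta)$ is $V=V'/U$. We keep the symbols
$A,\theta,\xi,\rho,\beta$ for the induced maps. A weight is a pair
$(\mu,\nu)\in\CC\times E^*_\CC$ for which some nonzero $v\in V_\CC$ satisfies
$Av=\mu v$ and $\theta(x)v=\nu(x)v$ for all $x\in E$. It is real if both $\mu$ and
$\nu$ are real.
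\end{definition}

For example, if $G$ is simply connected and $\Delta\cap\fn=0$, then $V=\fn$,
$A=\cD|_\fn$ and $\xi=\cD|_\Delta$. The transposed maps on $V^*$ have the same
weights. We identify $V^*$ with the annihilator of $U$, and for $p\in(V')^*$ we put
\[
F_p(s,x)=\langle p,\ee^{sA}\beta(x)\rangle .
\]
We use the same notation for complex $p$.

\begin{lemma}\label{span}
\begin{itemize}
\item[1.] The vectors $\ee^{sA}\beta(x)$, with $s\ge0$ and $x\in E$, span $V'$.
\item[2.] Let $p\in V^*_\CC$ be a joint eigenvector with weight $(\mu,\nu)$. If
$\nu\ne0$, then $F_p(s,x)=c\,\ee^{\mu s}(\ee^{\nu(x)}-1)$ with $c\ne0$. If
$\nu=0$, then $F_p(s,x)=\ee^{\mu s}\ell(x)$ with $\ell$ linear and nonzero.
\end{itemize}
\end{lemma}

\begin{proof}
1. The span $V_1$ is invariant under $A$. By \eqref{cocycle} it is invariant under
each $\rho_y$, hence under each $\theta(y)$. It contains
$\xi(x)=\partial_x\beta(0)$. So $E\oplus V_1$ is a subalgebra that contains $E$
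and is invariant under the induced derivation. The LARC gives $V_1=V'$.

2. Put $\ell(x)=\langle p,\xi(x)\rangle$. Then
$F_p(s,x)=\ee^{\mu s}\ell(x)\int_0^1\ee^{r\nu(x)}dr$, and $\ell\neq0$ by item 1. By
\eqref{sym} we have $\nu(x)\ell(y)=\nu(y)\ell(x)$, so $\ell=c\nu$ when $\nu\ne0$.
\end{proof}

\subsection{Reachable sets}

The function $s\mapsto\sup_xF_p(s,x)$ is lower semicontinuous, and it takes values
in $[0,\infty]$ because $\beta(0)=0$. Define the sublinear functionals
\[
J(p)=\int_0^{\infty}\sup_{x\in E}F_p(s,x)\,ds,\qquad
J^*(p)=\int_{-\infty}^0\sup_{x\in E}F_p(s,x)\,ds .
\]
The next result is the analogue on $G$ of the test of \cite{SchBa}.

\begin{proposition}\label{test}
The system $\Sigma(\cX,\Delta)$ is controllable if and only if
$J(p)=J^*(p)=\infty$ for every nonzero $p\in V^*$.
\end{proposition}

\begin{proof}
Reversing time exchanges $\cA$ and $\cA^*$, replaces $(A,\beta)$ by $(-A,-\beta)$,
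and replaces $J(p)$ by $J^*(-p)$. By Lemma \ref{standard} it is enough to prove
that $\cA$ is dense if and only if $J=\infty$ on $V^*\setminus\{0\}$.

Suppose that $p\in V^*$ is nonzero and $J(p)<\infty$. The function
$g\mapsto\langle p,v\rangle$, where $q(g)=(x,v)$, is $\Gamma$-invariant. It
descends to a continuous function from $G$ onto $\R$. A solution of
\eqref{reduced} starting at the identity satisfies
$v(\tau)=\int_0^\tau\ee^{sA}\beta(x(\tau-s))\,ds$. So our function is at most
$J(p)$ on $\cA$, and $\cA$ is not dense.

Now assume that $J=\infty$ on $V^*\setminus\{0\}$.

\emph{Step 1: a convex set with support function $J$.} Let $R_\tau\subset V'$ be
the set of integrals $\int_0^\tau\ee^{sA}\beta(x(s))\,ds$ with $x(\cdot)$
piecewise constant. Put $C_\tau=\cl R_\tau$ and $C=\cl\bigcup_\tau C_\tau$. The
sets $C_\tau$ contain $0$, increase with $\tau$, and satisfy
\begin{equation}\label{concat}
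C_\tau+\ee^{\tau A}C_\sigma\subset C_{\tau+\sigma}.
\end{equation}
If we alternate between two functions $x(\cdot)$ on $2n$ equal subintervals, the
integral converges to the midpoint of their two integrals as $n\to\infty$. Hence
$C_\tau$ and $C$ are convex.

Let $x_1=0,x_2,\dots$ be dense in $E$. By analyticity in $s$, the maximum
$\max_{i\le n}F_p(s,x_i)$ is realized on $[0,\tau]$ by a piecewise constant choice
of $i$. Monotone convergence then gives $\sup_{v\in C}\langle p,v\rangle=J(p)$ for
every $p\in(V')^*$. By Lemma \ref{span}, $J(p)=J(-p)=0$ only for $p=0$. So $C$ has
nonempty interior.

\emph{Step 2: $C+\Gamma'=V'$.} By \eqref{gamma},
$F_p(s,x_{\gamma^n})=-n\langle p,\ee^{sA}Av_\gamma\rangle$ for all $n\in\mathbb Z$.
So every $p\in(V')^*$ with $J(p)<\infty$ vanishes on $AU$, and therefore
$C+AU=C$. For this step we may thus work in $V'/AU$, with the closures of the
images of the $C_\tau$. In other words, we may assume that $AU=0$ and
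$U=\spn\Gamma'$.

A functional that is bounded above on the convex set $\inter C+U$ lies in $V^*$
and has finite $J$, so it is zero. Hence $\inter C+U=V'$, and in particular $U$
meets $\inter C$. As the $C_\tau$ are convex and increasing,
$\inter C=\bigcup_\tau\inter C_\tau$. So some $C_\tau$ contains a ball of $U$.
Since $\ee^{\tau A}$ is the identity on $U$, \eqref{concat} shows that $C_{n\tau}$
contains a ball of $U$ with $n$ times the radius. The group $\Gamma'$ contains a
lattice of $U$, so $U\subset C_\sigma+\Gamma'$ for some $\sigma$. Using
\eqref{concat} again,
\[
C+\Gamma'\supset\ee^{\sigma A}C+C_\sigma+\Gamma'\supset\ee^{\sigma A}(C+U)=V'.
\]

\emph{Step 3: return to the group.} Let $\cS\subset\widetilde G$ be the set of
products
\[
\varphi_{s_1}(h_1)\cdots\varphi_{s_n}(h_n),\qquad s_1\ge\dots\ge s_n\ge0,\quad
h_i\in\widetilde G_\Delta .
\]
These are the points obtained from $e$ by alternately multiplying on the right by
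$\widetilde G_\Delta$ and following the flow forward. By Lemma \ref{standard}, the
image of $\cl\cS$ in $G$ lies in $\cl\cA$. In $E\times_\rho V'$, the first
operation changes $x$ arbitrarily and keeps $v$. The second keeps $x$ and solves
$\dot v=Av+\beta(x)$. Hence $q(\cS)=E\times\bigcup_\tau R_\tau$.

For $s\ge0$, the subgroup $W_s=\varphi_s(\exp(\Delta\cap\fn))$ is normal and lies
in $\varphi_s(\widetilde G_\Delta)$. A factor from $W_s$ on the right of one of
the above products can therefore be moved, after conjugation, to the position that
corresponds to the time $s$. So $\cS W_s=\cS$. The groups $W_s$ generate
$\exp\fw=\ker q$, and $q$ is open. Thus $\cl\cS=q^{-1}(E\times C)$. Step 2 gives
$(\cl\cS)\Gamma=\widetilde G$, and so $\cl\cA=G$.
\end{proof}

\section{Controllability}

We need some notation for the weights with $\mu=0$ and for those with $\nu=0$. Let
\[
\Lambda=\{0\}\cup\{\nu:\ (0,\nu)\text{ is a weight}\},\qquad
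\Lambda_\R=\Lambda\cap E^*,
\]
and let $\Pi\subset E^*$ be the convex hull of $\Lambda_\R$. Since the dual of
$V/AV$ is $\ker A^*$, the set $\Lambda$ is the joint spectrum of the commuting maps
\[
\Theta(x)=\begin{pmatrix}\theta(x)&\xi(x)\\0&0\end{pmatrix}
\quad\text{induced on }(V/AV)\oplus\R .
\]
For $a\in\Lambda$, let $N_a(x)$ be the restriction of $\Theta(x)-a(x)I$ to the
joint generalized eigenspace of $a$, taken in the complexification when $a$ is not
real. It is nilpotent and depends linearly on $x$.

Let $V^*_-$ and $V^*_+$ be the sums of the generalized weight spaces in $V^*$ of
the real weights $(\mu,0)$ with $\mu<0$ and with $\mu>0$, respectively. For $p$ in
these spaces, $F_p(s,x)$ is a polynomial in $x$.

\begin{theorem}\label{main}
Let $\Sigma(\cX,\Delta)$ be a linear control system with unrestricted controls on
a connected solvable Lie group with abelian nilradical or, more generally, one
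that satisfies \eqref{H}. It is controllable if and only if it satisfies the LARC
and the following conditions hold on its reduced space.
\begin{itemize}
\item[{\rm(C1)}] Every weight $(\mu,\nu)$ with $\re\mu\ne0$ and $\nu\ne0$ is
nonreal and has $\re\nu\ne0$.
\item[{\rm(C2)}] No nonreal $\nu\in\Lambda$ has $\re\nu\in\Pi$.
\item[{\rm(C3)}] For each $a\in\Lambda_\R$ there are a vector $b\in E$ and a basis
$y_1,\dots,y_k$ of $E$ such that $a'(b)<a(b)$ for all
$a'\in\Lambda_\R\setminus\{a\}$, and
\[
N_a(b)+N_a(y_1)^2+\dots+N_a(y_k)^2
\]
is a linear combination of products of three or more maps $N_a(x)$, $x\in E$.
\item[{\rm(C4)}] $J=\infty$ on $V^*_-\setminus\{0\}$ and $J^*=\infty$ on
$V^*_+\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{simplify}
When $N_a=0$, condition (C3) just says that $a$ is a vertex of $\Pi$. In general it
is a system of linear conditions on $b$ and on the positive definite tensor
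$\sum y_i\otimes y_i$.

Condition (C4) holds whenever all $\theta(x)^*$ vanish on $V_\pm^*$. Indeed, for
nonzero $p\in V^*_\pm$ the function $F_p(s,\cdot)$ is then a nonzero linear form
for almost every $s$. So (C4) can be omitted if $\cD$ has no nonzero real
eigenvalue. It can also be omitted if $[\fg,\fg]=[\fg,[\fg,\fg]]$, since then
$\theta(E)V=\theta(E)^2V$, which forces $\theta$ to vanish on the generalized
weight spaces with $\nu=0$. Example \ref{ratio} shows that it cannot be omitted in
general.
\end{remark}

The next two subsections identify the obstructions that the four conditions
exclude, and the third shows that there are no others. In all three we assume
\eqref{H} and the LARC.

\subsection{The case of eigenvalues with nonzero real part}

Let $Z^-$ and $Z^+$ be the sums of the real generalized eigenspaces of $A^*$ in
$V^*$ for the eigenvalues with negative and with positive real part, respectively.

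\begin{proposition}\label{hyperbolic}
Conditions {\rm(C1)} and {\rm(C4)} both hold if and only if $J=\infty$ on
$Z^-\setminus\{0\}$ and $J^*=\infty$ on $Z^+\setminus\{0\}$.
\end{proposition}

\begin{proof}
By time reversal it is enough to treat $Z^-$, together with the parts of (C1) and
(C4) that concern $\re\mu<0$.

Assume that $J=\infty$ on $Z^-\setminus\{0\}$. Since $V_-^*\subset Z^-$, (C4)
holds. Let $p$ be a joint eigenvector whose weight has $\re\mu<0$ and $\nu\ne0$.
By Lemma \ref{span} we can scale $p$ so that
$F_p(s,x)=\ee^{\mu s}(1-\ee^{\nu(x)})$. If the weight is real, then $p$ is real and
$J(p)\le1/|\mu|$. If $\re\nu=0$, then $|F_p|\le2\ee^{s\re\mu}$, so $J$ is finite at
both the real and the imaginary part of $p$. Both cases are excluded, which proves
(C1).

Conversely, assume (C1) and (C4), and consider the convex cone
$K=\{p\in Z^-:J(p)<\infty\}$. It is invariant under $\ee^{sA^*}$ for $s\ge0$. It is
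also invariant under every $\rho_y^*$, because
\[
F_{\rho_y^*p}(s,x)=F_p(s,x+y)-F_p(s,y)
\]
and $F_p(\cdot,y)$ is integrable on $[0,\infty)$ for $p\in Z^-$. So $K\cap(-K)$ is
a subspace invariant under $A^*$ and all $\theta(y)^*$. If it were nonzero, its
complexification would contain a joint eigenvector $p$, and $F_p(s,\cdot)$ would
be bounded for almost every $s\ge0$. By Lemma \ref{span} the weight of $p$ would
have $\nu\ne0$ and $\re\nu=0$, contrary to (C1). Hence $K\cap(-K)=\{0\}$.

Apply Lemma \ref{filter} on $Z^-$ to $A^*$ and the maps $\theta(y)^*$, with $y$ in
a basis of $E$. By (C1), every real weight with $\mu<0$ has $\nu=0$, so
$\Phi Z^-\subset V_-^*$. For $p\in K$ we get $\Phi p\in K\cap V_-^*$, and so
$\Phi p=0$ by (C4). Then $-p=(\Phi-I)p\in K$, and therefore $p=0$.
\end{proof}

\subsection{The case of the zero eigenvalue}

\begin{proposition}\label{neutral}
Conditions {\rm(C2)} and {\rm(C3)} both hold if and only if there is no nonzero
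$p\in V^*$ with $A^*p=0$ and $\langle p,\beta(x)\rangle\le0$ for all $x\in E$.
\end{proposition}

\begin{proof}
Let $\cF$ be the space of functions $c+\langle p,\beta(\cdot)\rangle$ on $E$, with
$c\in\R$ and $p\in\ker A^*\subset V^*$. By \eqref{cocycle} it is invariant under
translations. The vectors $\beta(y)$ span $V/AV$ by Lemma \ref{span}. So the
function determines $p$, and the last assertion in the proposition is equivalent
to
\begin{equation}\label{P}
f\in\cF,\quad f\ge0,\quad f(0)=0\qquad\Longrightarrow\qquad f=0.\tag{P}
\end{equation}
Since $\rho_x\beta(y)=\beta(x+y)-\beta(x)$, formula \eqref{affine} shows that $\cF$
is the span of the matrix entries of $\ee^{\Theta(x)}$. Consequently
\[
\cF_\CC=\bigoplus_{\nu\in\Lambda}\ee^{\nu}\cF_\nu ,
\]
where $\cF_\nu$ is the span of the entries of $\ee^{N_\nu(x)}$. Each $\cF_\nu$ is a
nonzero space of polynomials that is stable under differentiation, so it contains
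the constants. For real $a$ we use $\cF_a$ below for the real span.

\medskip
$\bullet$ \emph{\eqref{P} implies {\rm(C2)}.} Suppose that
$\nu=\alpha+i\omega\in\Lambda$, with $\omega\ne0$, and that $\alpha=\sum c_ja_j$ is
a convex combination of elements of $\Lambda_\R$. The function
$\sum c_j\ee^{a_j}-\ee^\alpha\cos\omega$ belongs to $\cF$ and vanishes at $0$. By
convexity of the exponential it is at least $\ee^\alpha(1-\cos\omega)$. This
contradicts \eqref{P}.

\medskip
$\bullet$ \emph{\eqref{P} implies {\rm(C3)}.} Fix $a\in\Lambda_\R$, let
$a_1,\dots,a_r$ be the other elements of $\Lambda_\R$, and put $\ell_j=a_j-a$. Let
$\mathcal P_n$ be the space of real polynomials on $E$ of degree at most $n$. Fix
an inner product on $E$, and let $B\subset\mathcal P_2$ be the compact convex set
of the polynomials
\[
Q-\sum_jc_j\ell_j,\qquad Q\text{ a nonnegative quadratic form},\quad c_j\ge0,\quad
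\operatorname{tr}Q+\sum_jc_j=1 .
\]
If such a polynomial belonged to $\cF_a$, then
\[
\ee^a\Bigl(Q-\sum_jc_j\ell_j\Bigr)+\sum_jc_j(\ee^{a_j}-\ee^a)
=\ee^a\Bigl(Q+\sum_jc_j(\ee^{\ell_j}-1-\ell_j)\Bigr)
\]
would be a nonzero nonnegative element of $\cF$ vanishing at $0$. So $B$ is
disjoint from $\cF_a$, and there is a linear functional $\lambda$ on
$\mathcal P_2$ that vanishes on $\cF_a\cap\mathcal P_2$ and is positive on $B$.

This functional vanishes on the constants and is positive on the square of every
nonzero linear form. It therefore has the form $\lambda(P)=(\cL P)(0)$, where
\begin{equation}\label{L}
\cL=\partial_b+\partial_{y_1}^2+\dots+\partial_{y_k}^2
\end{equation}
for some $b\in E$ and some basis $y_1,\dots,y_k$. From $\lambda(-\ell_j)>0$ we get
$a_j(b)<a(b)$.

Choose $n\ge2$ with $\cF_a\subset\mathcal P_n$. Extend $\lambda$ first to
$\mathcal P_2+\cF_a$, by zero on $\cF_a$, and then to $\mathcal P_n$. The extension
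has the form $P\mapsto((\cL-\Psi)P)(0)$, where $\Psi$ is a constant-coefficient
differential operator whose terms all have order at least three. Applying it to
the entries of $\ee^{N_a(x)}$ gives the relation required in (C3).

\medskip
$\bullet$ \emph{{\rm(C2)} and {\rm(C3)} imply \eqref{P}.} Let
$f=\sum_\nu\ee^\nu P_\nu\in\cF$ be nonnegative. We first show that only real
exponents occur. Apply Lemma \ref{filter} to the partial derivatives acting on
$\cF$. Then $\Phi f$ is $f$ plus a nonnegative combination of translates of $f$,
and it has only real exponents. Hence, for some $c$ and $n$,
\[
0\le f(x)\le\Phi f(x)\le c\,(1+|x|)^n\max_{a\in\Lambda_\R}\ee^{a(x)} .
\]
The modulus of each complex linear combination of translates of $f$ satisfies a
bound of the same form. If $P_\nu\ne0$, then $\ee^\nu$ is such a combination,
because these combinations form a space stable under differentiation. So
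$\re\nu(x)\le\max_aa(x)$ for all $x$, which means that $\re\nu\in\Pi$. By (C2),
$\nu$ is real.

Now fix $a\in\Lambda_\R$. Take $b,y_1,\dots,y_k$ from (C3) and define $\cL$ by
\eqref{L}. Differentiating $\ee^{N_a(x)}$, we see from (C3) that $\cL=\Psi$ on
$\cF_a$, for some constant-coefficient operator $\Psi$ whose terms all have order
at least three. For $z\in\R^k$ and $r>0$ put
\[
x(r,z)=rb+\sqrt{2r}\,(z_1y_1+\dots+z_ky_k).
\]
For $a'\ne a$ we have $a'(b)<a(b)$, so $\ee^{a'-a}P_{a'}$ tends to $0$ along
$x(r,z)$ as $r\to\infty$. Since $\ee^{-a}f\ge0$, it follows that
\begin{equation}\label{liminf}
\liminf_{r\to\infty}P_a(x(r,z))\ge0\qquad\text{for every }z .
\end{equation}

Suppose that $P_a$ has degree $n\ge1$. Write
$P_a(x(r,z))=\sum_{j=0}^dr^{j/2}H_j(z)$, with polynomials $H_j$ and $H_d\ne0$. The
part of degree $n$ in $z$ is nonzero and carries the factor $r^{n/2}$, so
$d\ge n$. By \eqref{liminf}, $H_d\ge0$. Hence the mean of $P_a(x(r,z))$ with
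respect to the standard Gaussian measure in $z$ is asymptotic to a positive
multiple of $r^{d/2}$. On the other hand, the heat kernel formula for polynomials
shows that this mean equals
\[
\sum_{j\ge0}\frac{r^j}{j!}(\cL^jP_a)(0)=\sum_{j\ge0}\frac{r^j}{j!}(\Psi^jP_a)(0)
=O(r^{n/3}),
\]
because $\Psi^jP_a=0$ when $3j>n$. This is a contradiction.

So each $P_a$ is a constant, which is nonnegative by \eqref{liminf}. If $f(0)=0$,
all these constants vanish and $f=0$.
\end{proof}

\subsection{The general case}

\noindent{\bf Proof of Theorem \ref{main}:}
Suppose that the system is controllable. Then the LARC holds, and $J=J^*=\infty$
on $V^*\setminus\{0\}$ by Proposition \ref{test}. Proposition \ref{hyperbolic}
gives (C1) and (C4). A vector $p$ as in Proposition \ref{neutral} would have
$J(p)=0$, so (C2) and (C3) hold as well.

Conversely, assume the LARC and (C1)--(C4). These conditions are unchanged by time
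reversal, which conjugates $\Theta$ by $\operatorname{diag}(I,-1)$ and exchanges
the two halves of (C4). By Proposition \ref{test} it is therefore enough to show
that the convex cone $K=\{p\in V^*:J(p)<\infty\}$ is trivial. Let $p\in K$, and let
$\Phi$ be given by Lemma \ref{filter} for the single operator $A^*$. Since $K$ is
invariant under $\ee^{sA^*}$ for $s\ge0$, both $\Phi p$ and $(\Phi-I)p$ lie in $K$.

Suppose that $\Phi p\ne0$. Only real eigenvalues of $A^*$ occur in $\Phi p$. If
$\mu$ is the largest of them, then for some integer $d\ge0$,
\[
s^{-d}\ee^{-\mu s}\ee^{sA^*}\Phi p\longrightarrow p'\ne0\quad(s\to\infty),
\qquad A^*p'=\mu p' .
\]
If $\mu<0$, then $\Phi p\in Z^-$, contrary to Proposition \ref{hyperbolic}. So
$\mu\ge0$. Then $\langle p',\beta(x)\rangle\le0$ for every $x$, since otherwise
$F_{\Phi p}(s,x)$ would exceed a positive constant for all large $s$. For $\mu=0$
this contradicts Proposition \ref{neutral}. For $\mu>0$ we have $p'\in Z^+$ and
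$J^*(p')=0$, which contradicts Proposition \ref{hyperbolic}.

Hence $\Phi p=0$, and so $-p\in K$. For every $x$ we then have
\[
\int_0^\infty|F_p(s,x)|\,ds\le J(p)+J(-p)<\infty .
\]
By Lemma \ref{span}, the curve $\ee^{sA^*}p$ is integrable on $[0,\infty)$. Thus
$p\in Z^-$, and $p=0$ by Proposition \ref{hyperbolic}.\hfill$\Box$

\medskip
Although (C4) is stated with an integral, it can be checked in finitely many
steps. We use Tarski's theorem \cite{Tarski}: a first-order formula over the real
field with algebraic coefficients can be effectively converted into a Boolean
combination of polynomial sign conditions on its free variables.

\begin{proposition}\label{decide}
There is an algorithm that decides {\rm(C1)--(C4)} from the matrices of $A$,
$\theta$ and $\xi$ on the reduced space, provided that their entries are real
algebraic numbers.
\end{proposition}

\begin{proof}
The weights and their generalized weight spaces can be computed exactly. After
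that, (C1)--(C3) are first-order sentences. By symmetry it remains to treat the
first half of (C4).

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $A^*$ on $V_-^*$. For $p\in V_-^*$,
the function $F_p(s,x)$ is a polynomial in $p$, $s$, $x$ and
$\eta_l=\ee^{\mu_ls}$, $1\le l\le r$. The statement ``$F_p(s,x)\le w$ for all $x$''
is therefore a computable Boolean combination of sign conditions on finitely many
polynomials in $(p,s,\eta,w)$. After substituting for $\eta$ and collecting terms,
each of these becomes a finite sum
\[
\sum_{\alpha,i,j}c_{\alpha ij}(p)\,\ee^{\alpha s}s^iw^j,
\]
with algebraic exponents $\alpha$ and polynomials $c_{\alpha ij}$.

Now put $w=1/(s\log s)$ or $w=1/(s\log^2s)$. For both choices, the growth of the
terms as $s\to\infty$ is strictly ordered by the lexicographic order on
$(\alpha,i-j,-j)$. So for fixed $p$ and large $s$, each sum has the sign of its
leading nonzero coefficient, or is identically zero. Hence there is a computable
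semialgebraic set $B\subset V_-^*$ such that, for all sufficiently large $s$
(depending on $p$),
\[
\sup_xF_p(s,x)\le\frac1{s\log^2s}\quad\text{if }p\in B,\qquad
\sup_xF_p(s,x)>\frac1{s\log s}\quad\text{if }p\notin B .
\]
In the first case $J(\ee^{\tau A^*}p)<\infty$ for large $\tau$. In the second case
$J(p)=\infty$. So the first half of (C4) is equivalent to $B=\{0\}$, which is
decidable.
\end{proof}

\begin{remark}
Let $G$ be any connected solvable Lie group, with nilradical $N$. A linear control
system on $G$ projects to one on $G/\cl[N,N]$ that satisfies \eqref{H}. Conditions
(C1)--(C4) for the projected system are therefore necessary for controllability on
$G$. We do not claim that they are sufficient in this generality.
\end{remark}

\subsection{The codimension-one case}

Suppose that $\fg$ is nonnilpotent and has an abelian ideal $\fn$ of codimension
one. Then $\fn$ is the nilradical. The groups of \cite{AyDS} are the
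three-dimensional members of this class. Under the LARC we identify $E$ with $\R$,
so that $\theta=\theta(1)$ is a single operator, $\xi=\xi(1)$ is a vector, and the
weights are the joint eigenvalues $(\mu,\nu)\in\CC^2$ of $A$ and $\theta$ on $V$.

\begin{theorem}\label{codimone}
Let $G$ be a connected nonnilpotent Lie group whose Lie algebra has an abelian
ideal of codimension one. A linear control system on $G$ with unrestricted
controls is controllable if and only if it satisfies the LARC and the following
conditions.
\begin{itemize}
\item[1.] No weight has $\re\mu\ne0$ and $\nu\in i\R\setminus\{0\}$.
\item[2.] The operator $\theta$ vanishes on the generalized weight space of every
real weight with $\mu\ne0$.
\item[3.] The operator induced by $\theta$ on $V/AV$ has at most one real
eigenvalue $a$, counted with algebraic multiplicity, and has no nonreal eigenvalue
with real part in the closed interval between $0$ and $a$. Here $a=0$ if there is
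no real eigenvalue.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that (C4) holds if and only if $\theta^*$ vanishes on $V_\pm^*$. One
direction is in Remark \ref{simplify}. For the other, suppose that $\theta^*\ne0$
on the generalized weight space $Z\subset V^*$ of a real weight $(\mu,0)$, say with
$\mu<0$. As $\theta^*$ is nilpotent on $Z$, the subspace
$\theta^*Z\cap\ker\theta^*$ is nonzero. It is $A^*$-invariant, so it contains an
eigenvector $\theta^*p$ of $A^*$, with $p\in Z$. By Lemma \ref{span},
$\langle\theta^*p,\xi\rangle\ne0$, and we scale $p$ to make this number $-2$. Then
\[
F_p(s,x)=\ee^{\mu s}\bigl(Q(s)x-x^2\bigr)
\]
for a polynomial $Q$. So $J(p)=\frac14\int_0^\infty\ee^{\mu s}Q(s)^2ds<\infty$,
and (C4) fails. It follows that (C1) and (C4) together are equivalent to items 1
and 2.

Next, $\xi$ is a cyclic vector for $\theta$ on $V/AV$, by Lemma \ref{span}. So
$(0,1)$ is a cyclic vector for $\Theta(1)$, and for each $a\in\Lambda_\R$ the map
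$N=N_a(1)$ is a single Jordan block, of some size $m_a$. The relation in (C3) reads
$bN+cN^2\in N^3\R[N]$ with $c>0$. For $b=0$ it holds exactly when $m_a\le2$, and
for $b\ne0$ exactly when $m_a=1$. If $\Lambda_\R$ has one element, any $b$ is
allowed. If it has two, both require $b\ne0$. If it has three or more, no $b$ is
allowed for an intermediate element. Hence (C3) is equivalent to
$\sum_am_a\le2$. The spectrum of $\Theta(1)$ is that of $\theta$ on $V/AV$ with one
additional zero. So (C2) and (C3) together are equivalent to item 3.
\end{proof}

\begin{remark}
In dimension three, Theorem \ref{codimone} gives the lists in Section 4 of
\cite{AyDS}, with the following corrections to the arXiv version of that paper.
We use its names for the groups and assume the LARC.
\begin{itemize}
\item On $R_{3,1}$, where $\theta=I$, a system with $\dim\Delta=1$ is also
controllable when $\cD|_\fn$ is nilpotent and nonzero.
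\item On $R_{3,1}$, a system with $\Delta\cap\fn=\R w$, $w\neq0$, fails to be
controllable exactly when $\cD w\in\R w$ and $\cD$ is nonzero on $\fn/\R w$.
\item On $R_2$ and $\widetilde{R_2}$, let $\Delta$ be abelian of dimension two and
let $\cD|_\fn=\operatorname{diag}(0,\mu)$ with $\mu\ne0$. Then $(\mu,1)$ is a
weight, so the system is not controllable, although the generalized kernel of $\cD$
has dimension two.
\end{itemize}
\end{remark}

\subsection{Examples in higher codimension}

In both examples $G=E\times_\rho V$ and $\Delta=E$. The nilradical is $V$, because
$\theta(x)$ is not nilpotent for any $x\ne0$. The LARC holds because the vectors
$\ee^{sA}\beta(x)$ span $V$.

\begin{example}
Let $a_1,\dots,a_n$ be distinct nonzero linear forms that span $(\R^k)^*$. The
system
\[
\dot x=u\in\R^k,\qquad\dot v_j=\ee^{a_j(x)}-1,\quad j=1,\dots,n,
\]
has $A=0$, $\theta(x)=\operatorname{diag}(a_j(x))$ and $\xi(x)=(a_j(x))_j$.
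Conditions (C1), (C2) and (C4) are vacuous, and every $N_a$ is zero. So the system
is controllable if and only if each of the points $0,a_1,\dots,a_n$ is a vertex of
their convex hull. For $k=1$ this forces $n=1$. For $k=2$ it allows every $n\ge2$.
When $n>k$, the smallest $\cD$-invariant subspace containing $\Delta$ is proper,
so the ad-rank condition fails.
\end{example}

\begin{example}\label{ratio}
Let $E=\R^2$, $V=\R^4\times\CC^2$ and $\kappa>1$, and consider
\[
\begin{array}{llll}
\dot x=u_1,&\dot v_1=-v_1+x,&\dot v_2=-v_2+x^2+y,&\dot z_1=\ee^{(1+i)x}-1,\\[3pt]
\dot y=u_2,&\dot v_3=-\kappa v_3+y,&\dot v_4=-\kappa v_4+y^2+x,&
\dot z_2=\ee^{(1+i)y}-1 .
\end{array}
\]
This is \eqref{reduced} with $A=\operatorname{diag}(-1,-1,-\kappa,-\kappa,0,0)$ and
\begin{align*}
\theta(x,y)(v,z)&=(0,\ 2xv_1,\ 0,\ 2yv_3,\ (1+i)xz_1,\ (1+i)yz_2),\\
\xi(x,y)&=(x,\ y,\ y,\ x,\ (1+i)x,\ (1+i)y).
\end{align*}
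The weights are $(-1,0)$, $(-\kappa,0)$, $(0,(1\pm i)x)$ and $(0,(1\pm i)y)$. We
have $\Pi=\{0\}$ and $N_0=0$, so (C1)--(C3) hold. Moreover $V^*_+=0$, and for
$p\in V_-^*=\R^4$,
\[
F_p=\ee^{-s}\bigl(p_1x+p_2(x^2+y)\bigr)+\ee^{-\kappa s}\bigl(p_3y+p_4(y^2+x)\bigr).
\]
Suppose that $J(p)<\infty$. Then $p_2,p_4\le0$. If $p_2=0$, the coefficient of $x$
must vanish, which gives $p_1=p_4=0$ and then $p_3=0$. In the same way $p_4=0$
implies $p=0$. For $p_2,p_4<0$ we have
\[
\sup_{x,y}F_p=\frac{(p_1\ee^{-s}+p_4\ee^{-\kappa s})^2}{4|p_2|\,\ee^{-s}}
+\frac{(p_2\ee^{-s}+p_3\ee^{-\kappa s})^2}{4|p_4|\,\ee^{-\kappa s}} .
\]
The first term is integrable on $[0,\infty)$, and the second is asymptotic to a
positive multiple of $\ee^{(\kappa-2)s}$. So the system is controllable if and only
if $\kappa\ge2$. In particular, knowing the signs of the eigenvalues of $\cD$ is
not enough, even when $A$ is diagonal and $G$, $\Delta$ and $\xi$ are fixed.
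\end{example}

\end{document}
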